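# Data Dependent Hypothesis Classes without Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Cannon, Ettinger, Hush and Scovel bounded the error deviance of a data dependent class on $n$ i.i.d. observations in terms of a shatter coefficient $S_{n/m}$ computed on $m>n$ points. We prove a stronger inequality that does not assume independence. Suppose the conditional densities of the observations, relative to a fixed probability measure, have suprema averaging at most $K$. Then the deviance from the conditional means exceeds $\epsilon$ with probability at most $4S_{n/m}e^{-2n\epsilon^2}$ once $m\ge e^{4\epsilon}Kn$. The constant 2 is optimal. The size $m=Kn$ is a sharp threshold: at any fixed fraction of it, even a bounded shatter coefficient does not give convergence. For densities bounded by $K\ge2$ and shatter coefficients bounded by $S\ge4Kn$, the worst expected deviance has order $\min\{1,\sqrt{(\log S)/n}+(1-m/(Kn))_+^{3/2}\}$. We also give a Rademacher version and applications to selective sampling, Markov chains and structural risk minimization.

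**Keywords:** Empirical Process Theory, Data Dependent Classes, Shatter Coefficient, Dependent Samples, Rejection Sampling

## 1. Introduction

The Vapnik–Chervonenkis inequality requires a hypothesis class fixed in advance and independent observations. Building on Gat (2001), Cannon et al. (2002) removed the first requirement. Their coefficient $S_{n/m}(\mathcal F)$ counts the dichotomies of $m$ points produced by the classes of all $n$-point subsamples. Their main theorem states that, for an i.i.d. $n$-sample $z$ from $\mu$,

$$\mathcal P\Big(\sup_{f\in\mathcal F_z}|\hat\mu(f)-\mu(f)|>\epsilon\Big)\le 2S_{n/m}(\mathcal F)\,e^{2\epsilon}e^{-n(1-n/m)\epsilon^2}.\tag{1}$$

Related bounds were given by Herbrich and Williamson (2002) and Mendelson and Philips (2003). The closest successor is Theorem 1 of Foster et al. (2019), which replaces the count by a Rademacher average. All of these assume an i.i.d. sample. For fixed classes, Devroye (1982) reached Hoeffding's exponent $2n\epsilon^2$ by counting dichotomies of $n^2$ points, and Catoni (2004) and Leboeuf et al. (2021) improved the constants by tuning the size of the ghost sample.

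Independence has been relaxed separately, for fixed classes. Yu (1994) treated mixing sequences, and Rakhlin et al. (2015) treated deviations from conditional means. Nearest to our setting is the smoothed model of Rakhlin et al. (2011), in the form studied by Haghtalab et al. (2021) and Block et al. (2022, 2024). There every conditional law has density at most $K$ relative to a fixed measure. Embedding the sample in an independent pool of order $Kn\log n$ points gives rates of order $\sqrt{d\log(Kn)/n}$ for a fixed class of VC dimension $d$.

Here we remove both requirements together. Our main result, Theorem 5, applies to a sample with any joint law. Dependence costs nothing in the exponent and only raises the number of points on which dichotomies are counted. For i.i.d. samples the theorem implies (1) for every $m$ and $\epsilon$. At $m=2n$ and $\epsilon\le1/4$ it multiplies the exponent by four. Theorem 7 extends the bound of Foster et al. with equal sample sizes in the same way.

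The combination also produces a phenomenon that is absent for fixed classes with bounded $K$. A count on $(1+\gamma)Kn$ points controls the deviance, while a count on $(1-\gamma)Kn$ points leaves an irreducible error of order $\gamma^{3/2}$. We prove upper and lower bounds that match on both sides of this threshold.

The proof uses no symmetrization. We draw an exponentially tilted sample from an independent pool, by a rejection rule that sees a function only through its values on the pool. The use of a pool and rejection sampling for smoothed data comes from Haghtalab et al. (2021) and Block et al. (2022). We then sum maximal likelihoods, a device due to Shtarkov (1987) that also underlies maximal leakage bounds (Esposito et al., 2021; Hellström and Durisi, 2020).

Section 2 proves the main theorem and Section 3 analyzes the threshold. Sections 4 and 5 treat classification and structural risk minimization. Section 6 discusses the assumptions.

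## 2. Uniform convergence over data dependent classes for dependent samples

Let $Z$ be a Polish space and let $z=(z_1,\dots,z_n)$ have an arbitrary law on $Z^n$. Write $\mu_t$ for the conditional law of $z_t$ given $z_{<t}=(z_1,\dots,z_{t-1})$. A data dependent class assigns to each $w\in Z^n$ a nonempty set $\mathcal F_w$ of functions $Z\to[0,1]$. Put

$$\hat\mu(f)=\frac1n\sum_{t=1}^nf(z_t),\qquad \bar\mu(f)=\frac1n\sum_{t=1}^n\int f\,d\mu_t,\qquad \Delta=\sup_{f\in\mathcal F_z}|\hat\mu(f)-\bar\mu(f)|.$$

For an i.i.d. sample $\bar\mu=\mu$, and $\Delta$ is the quantity in (1).

Like Cannon et al., we assume the class is image admissible Suslin. We use this only through the selection theorem (Dudley, 1999, Section 5.3). It shows that the suprema below are universally measurable and that their expectations are approached along measurable selections $w\mapsto f_w\in\mathcal F_w$.

**Definition 1** *For $x\in Z^m$ let*

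$$V(x)=\big\{(f(x_1),\dots,f(x_m)):\ f\in\mathcal F_w,\ w\in\{x_1,\dots,x_m\}^n\big\},$$

*and let $S_{n/m}=S_{n/m}(\mathcal F)=\sup_x|V(x)|$.*

For binary functions this is the coefficient of Cannon et al. It is nondecreasing in $m$.

**Definition 2** *Let $\nu$ be a probability measure on $Z$. Density bounds relative to $\nu$ are measurable functions $K_t=K_t(z_{<t})\in[1,\infty]$ such that $\mu_t\le K_t\nu$ whenever $K_t<\infty$. Their average is $\bar K=\frac1n\sum_tK_t$. The sample is $K$-smooth if the constants $K_t=K$ are density bounds for some $\nu$.*

An i.i.d. sample is 1-smooth, and every process on a finite set is $|Z|$-smooth. A Gaussian first order autoregression has density bounds $C(1+z_{t-1}^2)$ relative to the Cauchy law. The learner does not need to know $\nu$.

We start with an estimate on waiting times. The extremal argument for part (a) is in the style of Hoeffding (1956) and Székely and Bakirov (2003).

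**Lemma 3** *Let $G_1,\dots,G_n$ be independent geometric variables on $\{1,2,\dots\}$ with success probabilities $\alpha_t$. For an integer $m$ put $\pi=\mathcal P(\sum_tG_t\le m)$.*

*(a) If $\sum_t1/\alpha_t\le m$, then $\pi\ge1/2$.*

*(b) If all $\alpha_t\le1/2$ and $(1-u)\sum_t1/\alpha_t\le m$ for some $u\in[0,1/4]$, then $\pi\ge\frac14e^{-4nu^2}$.*

**Proof** (a) Put $a_t=1/\alpha_t-1$ and $k=m-n$. The case $k=0$ is trivial. Since $\pi$ decreases in each $a_t$, it suffices to consider a minimizer of $\pi$ on the simplex $\{a\ge0,\ \sum_ta_t=k\}$. Discard the indices with $a_t=0$, and let $r$ indices remain.

The generating function of $G_t-1$ is $g_t(s)=1/(1+a_t(1-s))$. Let $g=\prod_tg_t$, and let $h(j)$ and $h_t(j)$ be the coefficients of $s^j$ in $g$ and $g_tg$. Then $\pi$ is the coefficient of $s^k$ in $g/(1-s)$, so $\partial\pi/\partial a_t=-h_t(k)$. At the minimizer the numbers $h_t(k)$ therefore have a common value $\eta$.

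The identities $g'=\sum_ta_tg_tg$ and $g=(1+a_t-a_ts)g_tg$ give

$$kh(k)=\sum_ta_th_t(k-1),\qquad h(k)=(1+a_t)\eta-a_th_t(k-1).$$

Summing the second over $t$ and using the first gives $h(k)=\eta$. Hence $h_t(k-1)=h_t(k)$. The sequence $h_t$ is positive and log-concave, being a convolution of geometric sequences. It is therefore nondecreasing on $\{0,\dots,k\}$.

For two remaining indices $t,t'$ we have $g_{t'}-g_t=(a_t-a_{t'})(1-s)g_tg_{t'}$. Thus, with $h_t(-1)=0$,

$$0=h_{t'}(k)-h_t(k)=(a_t-a_{t'})\sum_{j=0}^k\mathcal P(G_{t'}-1=k-j)\big(h_t(j)-h_t(j-1)\big).$$

The sum is positive, so all remaining $a_t$ equal $k/r$. Then $\pi$ is the probability that a binomial variable with parameters $r+k$ and $r/(r+k)$ is at least $r$. An integer mean of a binomial law is also its median (Kaas and Buhrman, 1980), so $\pi\ge1/2$.

(b) With success probabilities $\alpha_t'=\alpha_t/(1-u)$, the event has probability at least $1/2$ by (a). For one coordinate, the second moment of the likelihood ratio is

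$$\sum_{j\ge0}\frac{\alpha'^2(1-\alpha')^{2j}}{\alpha(1-\alpha)^j}=1+\frac{(\alpha'-\alpha)^2}{\alpha(2\alpha'-\alpha-\alpha'^2)}\le1+\frac{u^2}{1-u-\alpha}\le1+4u^2.$$

The Cauchy–Schwarz inequality gives $1/4\le\pi(1+4u^2)^n$. ■

We now describe the rejection rule. Fix $\nu$ and density bounds $K_t$. Where $K_t$ is finite, let $p_t(\cdot\mid z_{<t})\le K_t$ be a jointly measurable $\nu$-density of $\mu_t$. Fix constants $c_t\in(0,1]$ and measurable functions $\phi_t(z_{<t},x,y)\in[c_t,1]$, where $x\in Z$ and $y\in[0,1]$. Write

$$\phi_t^f(x)=\phi_t(z_{<t},x,f(x)),\qquad L(z,f)=\prod_{t=1}^n\frac{\phi_t^f(z_t)}{\mu_t(\phi_t^f)}.$$

Given a pool $x\in Z^m$ and labels $v\in[0,1]^m$, scan the pool from left to right. When $w_1,\dots,w_{t-1}$ have been accepted, accept the current point $x_j$ with probability

$$A_t(x_j,v_j)=\frac{p_t(x_j\mid w_{<t})}{K_t(w_{<t})}\,\phi_t(w_{<t},x_j,v_j),$$

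read as zero if $K_t=\infty$. Stop after $n$ acceptances. With $i_0=0$, the probability that the accepted positions are $I=(i_1<\dots<i_n)$ is

$$Q_{x,v}(I)=\prod_{t=1}^n\Big[A_t(x_{i_t},v_{i_t})\prod_{i_{t-1}<j<i_t}\big(1-A_t(x_j,v_j)\big)\Big].$$

In particular $\sum_IQ_{x,v}(I)\le1$. The next lemma takes the place of the ghost sample lemma.

**Lemma 4** *Let $\pi(z)$ be the probability in Lemma 3 for the success probabilities $c_t/K_t(z_{<t})$, with $\pi(z)=0$ if some $K_t$ is infinite. Then*

$$\mathbb E\Big[\pi(z)\sup_{f\in\mathcal F_z}L(z,f)\Big]\le\sup_{x\in Z^m}\sum_I\sup_{v\in V(x)}Q_{x,v}(I)\le S_{n/m}.$$

**Proof** The second inequality follows on replacing the supremum over $v$ by a sum. For the first, fix a measurable selection $w\mapsto f_w$. Let $v(I)\in V(x)$ be the vector of values of $f_{x_I}$ on the pool, where $x_I=(x_{i_1},\dots,x_{i_n})$. It is enough to prove

$$\int\sum_IQ_{x,v(I)}(I)\,d\nu^m(x)\ge\mathbb E\big[\pi(z)L(z,f_z)\big].\tag{2}$$

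Fix $I$ and fix $x_I=w$ in the set $\Omega$ where all $K_t$ are finite. The function $f=f_w$ is now fixed, and the other pool points are independent with law $\nu$. Put

$$\alpha_t=\int A_t(x',f(x'))\,d\nu(x')=\frac{\mu_t(\phi_t^f)}{K_t}\ge\frac{c_t}{K_t},$$

with all quantities evaluated at the history $w_{<t}$. Each point rejected at stage $t$ integrates to $1-\alpha_t$. The accepted points contribute

$$\prod_tA_t(w_t,f(w_t))=L(w,f)\prod_t\alpha_t\,p_t(w_t\mid w_{<t}).$$

On $\Omega$ the law of $z$ has density $\prod_tp_t$ with respect to $\nu^n$. Hence the left side of (2) equals

$$\mathbb E\Big[1_\Omega\,L(z,f_z)\sum_I\prod_t\alpha_t(1-\alpha_t)^{i_t-i_{t-1}-1}\Big].$$

The inner sum is the probability that independent geometric variables with parameters $\alpha_t$ have sum at most $m$. This is at least $\pi(z)$. ■

We mostly take $\phi_t^f=e^{-\lambda_t\xi_t}$ and $c_t=e^{-\lambda_t}$, where $\lambda_t\ge0$ is constant and $\xi_t(x)\in[0,1]$ is a function of $z_{<t}$, $x$ and $f(x)$. Hoeffding's (1963) lemma states that $\log\mu_t(e^{-\lambda\xi})\le-\lambda\mu_t(\xi)+\lambda^2/8$, so

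$$\log L(z,f)\ge\sum_t\lambda_t\big(\mu_t(\xi_t)-\xi_t(z_t)\big)-\frac18\sum_t\lambda_t^2.\tag{3}$$

The main theorem follows from these two lemmas.

**Theorem 5** *Let the sample have any law and any density bounds. For $K\ge1$, $m\ge Kn$, $\epsilon>0$ and $0\le\lambda\le\log\frac m{Kn}$,*

$$\mathcal P\big(\Delta>\epsilon,\ \bar K\le K\big)\le4S_{n/m}(\mathcal F)\,e^{-n(\lambda\epsilon-\lambda^2/8)}.$$

*In particular, if $m\ge e^{4\epsilon}Kn$, then*

$$\mathcal P\big(\Delta>\epsilon,\ \bar K\le K\big)\le4S_{n/m}(\mathcal F)\,e^{-2n\epsilon^2}.$$

**Proof** Take $\lambda_t=\lambda$, and take either $\xi_t=f$ for all $t$ or $\xi_t=1-f$ for all $t$. On the event $\bar K\le K$ we have $\sum_tK_t/c_t\le e^\lambda Kn\le m$, so $\pi(z)\ge1/2$ by Lemma 3(a). Lemma 4 and (3) give, for either sign,

$$\mathbb E\Big[1_{\{\bar K\le K\}}\sup_{f\in\mathcal F_z}e^{\pm\lambda n(\hat\mu(f)-\bar\mu(f))}\Big]\le2S_{n/m}e^{n\lambda^2/8}.\tag{4}$$

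Apply Markov's inequality and add the two bounds. The second statement is the case $\lambda=4\epsilon$. ■

The constant 2 in the exponent cannot be raised, even for one fixed binary function of mean $1/2$ and an i.i.d. sample. Next we check that Theorem 5 contains (1).

**Corollary 6** *Let the sample be i.i.d., $m>n$ and $0<\epsilon\le1$. Whenever the right side of (1) is below one, it exceeds the bound of Theorem 5 with $K=1$ and $\lambda=\min\{4\epsilon,\log(m/n)\}$.*

**Proof** Put $b=n(1-n/m)\epsilon^2$ and $E=n(\lambda\epsilon-\lambda^2/8)$. If $\lambda=4\epsilon$, then $E\ge2b$. Otherwise $1-n/m=1-e^{-\lambda}\le\lambda/(1+\lambda/2)$, and

$$\frac Eb\ge\frac{(\epsilon-\lambda/8)(1+\lambda/2)}{\epsilon^2}\ge\min\Big\{\frac1\epsilon,\ 1+\frac1{2\epsilon}\Big\}$$

by concavity in $\lambda\in[0,4\epsilon]$. For $\epsilon\le1/2$ we get $E\ge2b$, and $4e^{-2b}<2e^{-b}$ because $e^{-b}<1/2$. For $\epsilon>1/2$ we get $E\ge b$, and $4<2e^{2\epsilon}$. ■

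The middle expression in Lemma 4 can be much smaller than the count. To exploit this, let $\sigma_j$ be independent uniform signs and put

$$\mathcal R_{n/m}=\sup_{x\in Z^m}\mathbb E\sup_{v\in V(x)}\sum_{j=1}^m\sigma_jv_j.$$

**Theorem 7** *For $K\ge1$, $m\ge2Kn$ and $0<\delta<1$,*

$$\mathcal P\Big(\Delta>\frac{2\mathcal R_{n/m}}n+\frac1n\sqrt{\frac{5m}2\log\frac4\delta},\ \ \bar K\le K\Big)\le\delta.$$

**Proof** For $|\lambda|\le1/2$ take $\phi_t=\frac23(1+\lambda(y-\frac12))$ and $c_t=1/2$. Then $\pi\ge1/2$ on $\{\bar K\le K\}$. Since $u-u^2\le\log(1+u)\le u$ for $|u|\le1/2$,

$$\log L(z,f)\ge\lambda n(\hat\mu(f)-\bar\mu(f))-n\lambda^2/4.$$

Fix a pool and run the scan with all labels equal to $1/2$. Let $a_j\le2/3$ be the conditional probability of accepting position $j$, with $a_j=0$ after the scan stops. Let $b_j$ indicate acceptance. The variables $\zeta_j=(b_j-a_j)/(1-a_j)\in[-2,1]$ are martingale differences, and on the outcome $I$,

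$$Q_{x,v}(I)=Q_{x,1/2}(I)\prod_j\big(1+\lambda(v_j-\tfrac12)\zeta_j\big).$$

Given the scan, draw independent signs $\sigma_j$ with means $\zeta_j/2$. Each $\sigma_j$ has mean zero given $(b_i,\sigma_i)_{i<j}$, so unconditionally the signs are independent and uniform. By Jensen's inequality,

$$\sum_I\sup_vQ_{x,v}(I)\le\mathbb E\,e^{\sup_v\lambda\sum_j(v_j-1/2)\zeta_j}\le\mathbb E\,e^{2|\lambda|\sup_v\sum_j\sigma_j(v_j-1/2)}\le e^{2|\lambda|\mathcal R_{n/m}+m\lambda^2/2}.$$

The last step is the bounded differences inequality (McDiarmid, 1989), since one sign changes the supremum by at most one. As $m/2+n/4\le5m/8$, Lemma 4 yields

$$\mathbb E\Big[1_{\{\bar K\le K\}}\sup_fe^{\lambda n(\hat\mu(f)-\bar\mu(f))}\Big]\le2e^{2|\lambda|\mathcal R_{n/m}+5m\lambda^2/8}.$$

Apply Markov's inequality with $\lambda=\pm\sqrt{8\log(4/\delta)/(5m)}$. If this has modulus above $1/2$, the asserted threshold for $\Delta$ exceeds one and there is nothing to prove. ■

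For an i.i.d. sample and $m=2n$ this gives $\Delta\le2\mathcal R_{n/2n}/n+\sqrt{5\log(4/\delta)/n}$. The corresponding one-sided bound of Foster et al. (2019) has the same first term and the larger remainder $\sqrt{18\log(2/\delta)/n}+\sqrt{32/n}$.

## 3. The size of the ghost sample

Theorem 5 gives nothing when $m\le Kn$. In this section we find what a count on so few points can guarantee.

### 3.1 An upper bound at and below the threshold

**Theorem 8** *Let the sample be $K$-smooth with $K\ge2$. Let $m>n$ and $m\ge(1-\gamma)Kn$ with $\gamma\ge0$, and put $H=\log(12S_{n/m}/\delta)$ for $0<\delta<1$. With probability at least $1-\delta$,*

$$\Delta\le\sqrt{\frac H{2n}}+257\Big(\gamma+\sqrt{\frac{8H}n}\Big)^{3/2}.$$

**Proof** Put $\beta=\gamma+\sqrt{8H/n}$. We may assume $\beta\le1/32$, since otherwise the bound exceeds one. Let $s=\lceil6\beta n\rceil$. As $\beta n\ge1$, we have $s\le7\beta n<n$. We treat the times after $s$ and up to $s$ separately.

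For the late times, condition on $z_{\le s}$. The remaining sample is $K$-smooth, and the class $w\mapsto\mathcal F_{(z_{\le s},w)}$ has coefficient $S_{(n-s)/(m-s)}$ at most $S_{n/m}(\mathcal F)$. With $\lambda=\sqrt{8H/n}\le\beta$, and using $K\ge2$,

$$\frac{m-s}{Kn}\ge1-\beta-\frac s{2n}\ge1+2\beta-\frac sn\ge e^\lambda\Big(1-\frac sn\Big).$$

So Theorem 5 applies. Except with probability $4S_{n/m}e^{-H}$,

$$\sup_{f\in\mathcal F_z}\Big|\sum_{t>s}\big(f(z_t)-\mu_t(f)\big)\Big|\le\frac H\lambda+\frac{n\lambda}8=\sqrt{\frac{nH}2}.$$

For the early times, apply Lemma 4 to the whole sample with $\lambda_t=\sqrt\beta$ for $t\le s$ and $\lambda_t=0$ afterwards. Since $e^{\sqrt\beta}\le2$,

$$(1-8\beta)\sum_tK/c_t\le(1-8\beta)(1+7\beta)Kn\le m.$$

Lemma 3(b) gives $\pi\ge\frac14e^{-256n\beta^2}$. Now use (3) with $\xi_t=f$ and with $\xi_t=1-f$, followed by Markov's inequality. Except with probability $8S_{n/m}e^{-H}$,

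$$\sup_{f\in\mathcal F_z}\Big|\sum_{t\le s}\big(f(z_t)-\mu_t(f)\big)\Big|\le\frac{H+256n\beta^2}{\sqrt\beta}+\frac{s\sqrt\beta}8\le257n\beta^{3/2},$$

where we used $H\le n\beta^2/8$. Add the two estimates. ■

### 3.2 A matching lower bound

We use an elementary estimate. Throw $s$ points independently into $d$ equally likely cells, with $2\le d\le s/2$, and let $X_j$ be the cell counts. Then

$$\mathbb E\sum_{j=1}^d(X_j-s/d)_+\ge\sqrt{ds/32}.\tag{5}$$

Indeed, $Y=X_j-s/d$ has variance $\tau^2\ge s/(2d)\ge1$ and fourth moment at most $3\tau^4+\tau^2\le4\tau^4$. Hölder's inequality gives $\mathbb EY_+=\frac12\mathbb E|Y|\ge\frac12\tau^3(\mathbb EY^4)^{-1/2}\ge\tau/4$.

**Theorem 9** *Let $0<\gamma<1$, $\gamma^2n\ge32$ and $n<m\le(1-\gamma)Kn$. There are a $K$-smooth sample on a finite set and a binary data dependent class such that $S_{n/m}\le\lceil100K/\gamma^3\rceil$, while*

$$\mathbb E\Delta\ge\frac{\gamma^{3/2}}{100},\qquad\mathcal P\Big(\Delta\ge\frac{\gamma^{3/2}}{200}\Big)\ge1-e^{-n\gamma^3/20000}.$$

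*The class depends only on the set of sample points and increases with that set.*

**Proof** The first few observations will select an overfitted function. The rest will supply a certificate for it, and no $m$-set will have room for many certificates.

Put $s=\lfloor\gamma n/4\rfloor$ and $d=\lfloor\gamma^2n/16\rfloor$. Then $d\ge2$, $d\ge\gamma^2n/32$ and $s\ge\gamma n/8\ge2d$. Let $Z$ have $N$ points, where $N$ is a multiple of $d$ between $8Kn/\gamma$ and $9Kn/\gamma$. Let $\nu$ be uniform. Divide $Z$ into $d$ equal cells, and for $U\subseteq\{1,\dots,d\}$ let $f_U$ indicate the union of the cells in $U$. Put

$$b=\lceil N/K\rceil+n\le(1+\gamma/4)N/K.$$

We have $b\le N$ because $K>1/(1-\gamma)$.

Choose independent uniform $b$-subsets $B_U\subseteq Z$, as in the usual random construction of samplers (see Zuckerman, 1997). Say that $D\subseteq Z$ *certifies* $U$ if $|D\cap B_U|\ge n-s$. If $|D|\le m$, the hypergeometric variable $|D\cap B_U|$ has mean at most $mb/N\le(1-3\gamma/4)n$. To certify $U$ it must exceed its mean by at least $\gamma n/2$.

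The binomial bound $\mathcal P(X\ge\mathbb EX+u)\le\exp(-u^2/(2\mathbb EX+2u/3))$ also holds for hypergeometric variables (Hoeffding, 1963, Theorem 4). So $D$ certifies $U$ with probability at most $e^{-\gamma^2n/8}$. For $J=\lceil100K/\gamma^3\rceil$, the probability that some set of at most $m$ points certifies $J$ different $U$ is at most

$$2^N\big(2^de^{-\gamma^2n/8}\big)^J\le2^{9Kn/\gamma}e^{-J\gamma^2n/16}<1.$$

Fix sets $B_U$ for which this does not occur, and define

$$\mathcal F_w=\{0\}\cup\{f_U:\ \text{the set of points of }w\text{ certifies }U\}.$$

The subsamples of any $m$ points generate at most $J$ functions in total, so $S_{n/m}\le J$.

Now draw $z_1,\dots,z_s$ independently from $\nu$. Let $X_j$ be their cell counts and let $U=\{j:X_j>s/d\}$. Draw the other $n-s$ points uniformly without replacement from $B_U$. Each such draw is uniform on at least $N/K$ points, so the sample is $K$-smooth. It always certifies $U$. Therefore

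$$n\Delta\ge T:=\sum_j(X_j-s/d)_++\sum_{t>s}\big(f_U(z_t)-\mu_t(f_U)\big).$$

Since $U$ is known at time $s$, the second sum is a martingale. By (5), $\mathbb ET\ge\sqrt{ds/32}\ge n\gamma^{3/2}/100$.

One of the first $s$ points changes the first sum by at most one, and each martingale increment has conditional range at most one. The Azuma–Hoeffding inequality gives $\mathcal P(T<\mathbb ET-u)\le e^{-2u^2/n}$. Take $u=n\gamma^{3/2}/200$. ■

Fix $K>1$ and let $m/n\to c>1$. If $c>K$, Theorem 5 shows that $\log S_{n/m}=o(n)$ forces $\Delta\to0$ in probability for all $K$-smooth samples. If $c<K$, Theorem 9 shows that $S_{n/m}=O(1)$ does not. Fixed classes have no such threshold, because their count on $jm$ points is at most the $j$th power of their count on $m$ points.

**Corollary 10** *Let $K\ge2$, $4\le n<m$ and $S\ge4Kn$. The supremum of $\mathbb E\Delta$, over $K$-smooth samples and binary classes with $S_{n/m}\le S$, is within absolute constant factors of*

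$$\min\Big\{1,\ \sqrt{\frac{\log S}n}+\Big(1-\frac m{Kn}\Big)_+^{3/2}\Big\}.$$

**Proof** Put $\gamma=(1-m/(Kn))_+$. Since $\Delta\le1$, Theorem 8 gives $\Delta\le C(\sqrt{H/n}+\gamma^{3/2})$ with probability $1-\delta$, for an absolute constant $C$. Integrating over $\delta$ proves the upper bound.

For the lower bound, first take an i.i.d. uniform sample on $d=\min\{\lfloor\log_2S\rfloor,\lfloor n/2\rfloor\}$ points and the class of all subsets. Then (5) gives $\mathbb E\Delta\ge\sqrt{d/(32n)}$, which suffices when $\gamma^3n<32$. When $\gamma^3n\ge32$, Theorem 9 supplies the second term, because $\lceil100K/\gamma^3\rceil\le4Kn$. ■

## 4. Classification

Let $Z=X\times\{0,1\}$, and let $\mathcal F_z$ consist of the error indicators of a data dependent class of classifiers. Then $\bar\mu(f)$ is the error averaged over the distributions that generated the sample. In two common settings we can instead bound the error $\mu(f)$ under a fixed test distribution.

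### 4.1 Selective sampling

Suppose the learner steers the data collection, so that $\mu_t$ has a known density $p_t\in[1/W,K]$ with respect to $\mu$. The density may depend on the past in any way. The importance weighted error is $\hat e(f)=\frac1n\sum_tf(z_t)/p_t(z_t)$.

**Theorem 11** *If $m\ge e^{4\epsilon}Kn$, then*

$$\mathcal P\Big(\sup_{f\in\mathcal F_z}|\hat e(f)-\mu(f)|>W\epsilon\Big)\le4S_{n/m}e^{-2n\epsilon^2}.$$

*Outside this event, a minimizer of $\hat e$ over $\mathcal F_z$ has error at most $\inf_{f\in\mathcal F_z}\mu(f)+2W\epsilon$.*

**Proof** In the proof of Theorem 5 take $\nu=\mu$, and use $\xi_t=f/(Wp_t)$ and its complement $1-\xi_t$. These lie in $[0,1]$, and $\mu_t(\xi_t)=\mu(f)/W$. For the last statement, apply the deviance bound to the minimizer and to each competitor. ■

### 4.2 Markov chains

Let $z$ be a stationary Markov chain with kernel $P$ and invariant law $\mu$. We combine Theorem 5 with the Poisson equation, which Glynn and Ormoneit (2002) used for a single function.

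**Theorem 12** *Suppose that for every $x$,*

$$P(x,\cdot)\le K\nu,\qquad\sum_{j\ge1}\sup_A|P^j(x,A)-\mu(A)|\le\ell,$$

*where $\ell$ is a positive integer dividing $n$. If $m\ge(\ell+2)\lceil e^{4\epsilon/3}Kn/\ell\rceil$, then*

$$\mathcal P\Big(\sup_{f\in\mathcal F_z}|\hat\mu(f)-\mu(f)|>\epsilon+\frac\ell n\Big)\le4S_{n/m}e^{-2n\epsilon^2/(9\ell)}.$$

**Proof** The signed measure $\rho_x=\sum_{j\ge1}(P^j(x,\cdot)-\mu)$ has total mass zero, and its positive part has mass at most $\ell$. Adding the same multiple of $\mu$ to its positive and negative parts, write $\rho_x=\ell(\kappa_x^+-\kappa_x^-)$ with probability kernels $\kappa^\pm$.

Cut the chain into $N=n/\ell$ blocks of length $\ell$. To a block ending at $x$, append independent points $y^\pm\sim\kappa_x^\pm$. The sequence of extended blocks is $K$-smooth, relative to the law of an extended block whose first point is drawn from $\nu$. On an extended block define

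$$F_f=\frac13\Big(\frac1\ell\sum_{t\in\text{block}}f(z_t)+f(y^+)+1-f(y^-)\Big)\in[0,1].$$

On $\lceil e^{4\epsilon/3}KN\rceil$ extended blocks, the data dependent class $\{F_f:f\in\mathcal F_z\}$ has shatter coefficient at most $S_{n/m}$.

If the previous block ends at $x$, the conditional mean of $3\ell F_f$ is $\ell\mu(f)+\rho_x(f)+\ell$. For the first block the $\rho$ term is absent. Let $D_f$ be the sum over blocks of $F_f$ minus its conditional mean. When we average over the appended points, the $\rho$ terms telescope:

$$3\ell\,\mathbb E[D_f\mid z]=n\big(\hat\mu(f)-\mu(f)\big)+\rho_{z_n}(f).$$

As $|\rho_x(f)|\le\ell$, the event in the theorem implies $\sup_f|\mathbb E[D_f\mid z]|>N\epsilon/3$. For $\lambda=4\epsilon/3$, Jensen's inequality and (4) give

$$\mathbb E\sup_{f\in\mathcal F_z}e^{\pm\lambda\mathbb E[D_f\mid z]}\le2S_{n/m}e^{N\lambda^2/8}.$$

Markov's inequality completes the proof. ■

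### 4.3 Simple linear and multi-sphere classifiers

The simple linear classifiers of Cannon et al. have normals that are differences of two sample points. On $m$ points there are at most $m^2$ normals, each with at most $m+1$ threshold dichotomies and their complements. Hence $S_{n/m}\le2m^2(m+1)$.

Their multi-sphere classifiers are unions of $q$ balls centered at sample points. Each center yields at most $m$ nonempty subsets, so $S_{n/m}\le(m+1)^{2q}$, even with the empty classifier included. Take $m=\lceil e^4Kn\rceil$. For a $K$-smooth sample, Theorem 5 gives, with probability at least $1-\delta$,

$$\Delta\le\sqrt{\frac{2q\log(57Kn)+\log(4/\delta)}{2n}}.$$

The dimension of $X$ does not appear except through $K$, and $K$ enters only through its logarithm. To leading order, the guarantee that (1) gives for independent data survives for $K$ as large as $n^3$.

## 5. Structural Risk Minimization

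Let $\mathcal F^1,\mathcal F^2,\dots$ be binary data dependent classes, and let the sample be $K$-smooth. With $m=\lceil e^4Kn\rceil$, define the penalty

$$r(q,n)=\sqrt{\frac1{2n}\log\frac{4q(q+1)S_{n/m}(\mathcal F^q)}\delta}.$$

Let $(q^*,f^*)$ minimize $\hat\mu(f)+r(q,n)$ over $q\ge1$ and $f\in\mathcal F_z^q$. The minimum exists because $\hat\mu$ takes finitely many values and $r(q,n)\to\infty$ with $q$.

**Theorem 13** *With probability at least $1-\delta$,*

$$\bar\mu(f^*)\le\inf_q\Big(\inf_{f\in\mathcal F_z^q}\bar\mu(f)+2r(q,n)\Big).$$

**Proof** The deviance of $\mathcal F^q$ exceeds $r(q,n)$ with probability at most $\delta/(q(q+1))$. This is Theorem 5 when $r(q,n)\le1$ and is trivial otherwise. These probabilities sum to $\delta$. Outside the exceptional events, every $f\in\mathcal F_z^q$ satisfies

$$\bar\mu(f^*)\le\hat\mu(f^*)+r(q^*,n)\le\hat\mu(f)+r(q,n)\le\bar\mu(f)+2r(q,n).\qquad■$$

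Under selective sampling, Theorem 11 gives the same statement with $\hat e$, $\mu$ and $Wr$ in place of $\hat\mu$, $\bar\mu$ and $r$.

## 6. A framework for dependent samples

Density bounds may seem a strong way to limit dependence. For a fixed class, an arbitrary last observation changes the deviance by only $O(1/n)$. For a data dependent class it can destroy convergence altogether.

To see this, let $z_1,\dots,z_{n-1}$ be independent uniform elements of $\{0,1\}^{\mathbb N}$, and form $z_n$ by interleaving their digits. All $n$ points have the same law. Let $\mathcal F_w$ contain only the indicator of the $n-1$ points decoded from $w_n$. Then $S_{n/m}\le m$ for every $m$, yet $\Delta=1-1/n$. An extension of (1) therefore cannot leave even one observation unrestricted. Theorem 5 lets the observations share a total budget $\sum_tK_t$, and Theorem 9 shows that this budget cannot exceed $m$ by any fixed factor.

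Some questions remain. Corollary 10 assumes $K\ge2$ and $S\ge4Kn$. The location of the threshold is settled for every $K>1$, but we have not determined the rate uniformly as $K$ decreases to one. The confidence term in Theorem 7 grows like $\sqrt K$, unlike that in Theorem 5, and we do not know whether this is necessary.

In conclusion, the shatter coefficient of Cannon et al. controls dependent samples with the exponent available for a single fixed function. The price of dependence is the number of points on which that coefficient must be computed, and to first order this number is $Kn$.
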